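\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Top}{Top}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Hannan and Quinn Criteria for Common Time Series\\ When the Noise Has Only a Finite Variance}
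\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strongly consistent model selection by penalized Gaussian quasi-likelihood for affine causal time series. Kamila's generalization of the Hannan and Quinn (HQ) criterion assumes eight moments of the noise, and later results assume at least four. We assume two. For each noise law and each regular penalty sequence, we find the exact multiplicative constant that separates strong consistency from infinitely many overfits. When the selection concerns the volatility, some HQ penalty is strongly consistent if and only if the fourth moment is finite. In GARCH families no deterministic penalty of order $o(n)$, BIC included, works for all noise laws. We then give an explicit data driven penalty which, for families stable under rescaling of the volatility, is strongly consistent for every noise law with finite variance. It is asymptotically an HQ penalty whenever the fourth moment is finite. Without stability under rescaling, such a guarantee can be impossible for any procedure.
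\end{abstract}
\noindent\textbf{Key words}: Time series, model selection, strong consistency, heavy tails, data driven penalty, HQ criterion.

\section{\textsc{Introduction}}

A penalized criterion weighs the fit of a model against its dimension $D_m$, and its properties depend on the weight. We are concerned with \emph{strong consistency}: almost surely, the true model should be selected for all large sample sizes $n$. Since heavy penalties favour models that are too small, one wants the lightest penalty with this property. For autoregressions, Hannan and Quinn \cite{HQ} obtained the penalty $2cD_m\log\log n$ with $c>1$, and Hannan \cite{Han} treated ARMA models.

Recent work deals with the following class, which contains the ARMA, GARCH, APARCH and ARMA-GARCH processes. Its quasi-likelihood theory is due to Bardet and Wintenberger \cite{BW}.

\medskip
\noindent\textbf{Class $\mathcal{AC}(M,f)$.} These are the solutions of
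\begin{equation}\label{model}
X_t=M(X_{t-1},X_{t-2},\dots)\,\xi_t+f(X_{t-1},X_{t-2},\dots),\qquad t\in\Z,
\end{equation}
where $M>0$ and $(\xi_t)$ is i.i.d.\ with $\E\xi_0=0$, $\E\xi_0^2=1$ and $\PP(\xi_0^2=1)<1$. We write $\mu_4=\E\xi_0^4\in(1,\infty]$.

\medskip
In this class, Bardet, Kamila and Kengne \cite{BKK} proved weak consistency of penalized criteria. Kengne \cite{Ken1} proved strong consistency for penalties of larger order than $\log\log n$. Kamila \cite[Theorems 2.1 and 2.3]{Kam} stated strong consistency of the HQ penalty with an explicit constant, assuming $\E\xi_0^8<\infty$ and a structural relation between the two information matrices (his Assumption A5). Diop and Kengne \cite{DK} showed that a large enough multiple of $\log\log n$ suffices under moments of order $r>4$. Kengne \cite{Ken2} obtained this for general contrasts with a square integrable score, and showed that a small enough multiple fails when the information matrices are proportional.

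All these results need a square integrable score, which for a volatility model means $\mu_4<\infty$. Yet the quasi-maximum likelihood estimator (QMLE) is consistent under a finite variance, and its limit laws for GARCH models with $\mu_4=\infty$ and regularly varying tails are known \cite{HY,MS}. Two questions arise. Which penalties are strongly consistent for a given noise law? Can one criterion be strongly consistent for all noise laws?

We answer both, with no moment of the noise beyond the second and no relation between the information matrices. The true parameter may lie on the boundary of the overfitted models, as it does for GARCH.
\begin{itemize}
\item Theorem \ref{th1} gives the exact minimal constant $c_{min}\in[0,\infty]$ for the penalty $c\,\kappa_nD_m$, for every regular sequence $(\kappa_n)$. It shows that the fourth moment is necessary for the HQ criterion in volatility models, and it identifies the noise laws for which BIC fails. It also corrects the constant of \cite{Kam} (Remark \ref{rem1}).
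\item Theorem \ref{th2} gives a data driven penalty that is strongly consistent for every noise law, provided the family is stable under rescaling of the volatility. When $\mu_4<\infty$ it is asymptotically an HQ penalty, and its constant is optimal in the classical cases.
\end{itemize}

Several ideas come from the theory of independent sums. The two series in Theorem \ref{th1} are those of the law of the iterated logarithm (LIL) of Einmahl and Li \cite[Theorem 3]{EL}; we prove the version needed for the score, which is a martingale. We also use the $K$-function of Klass \cite{Kla}. The data driven penalty has the shape of Montgomery-Smith's estimate for Rademacher sums \cite{Mon}, and truncation at a quantile of order $(\log\log n)/n$ is a device from self-normalized LILs \cite{GK}. What lets us avoid any regularity of the tails is to expand the likelihood around a slightly rescaled version of the true parameter.

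Section \ref{s2} gives the assumptions and the results. Section \ref{s3} gives examples, and Section \ref{s4} the proofs.

\section{\textsc{Model Selection Consistency}}\label{s2}

\subsection{Model Selection Procedure}

Let $\Theta\subset\R^d$ be compact. We observe $X_1,\dots,X_n$ from a solution of \eqref{model} with $(M,f)=(M_{\theta^*},f_{\theta^*})$, where $X_t$ is a fixed measurable function of $(\xi_t,\xi_{t-1},\dots)$. Let $\cF_t=\sigma(\xi_s,s\le t)$, $\E_t=\E[\,\cdot\,|\cF_t]$ and $\ell_n=\log\log n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_A$ for the supremum norm over $\theta\in A$, $\partial$ for the derivative in $\theta$, and $\E[Y;B]=\E[Y\one_B]$.

A model is a set $m\subset\{1,\dots,d\}$, of cardinality $D_m$. Put $\R^m=\{h\in\R^d:h_i=0\text{ for }i\notin m\}$ and $\Theta(m)=\Theta\cap\R^m$. We are given a family $\cM$ of models with $\Theta(m)\ne\emptyset$. It contains a true model $m^*$: for $m\in\cM$, we have $\theta^*\in\Theta(m)$ if and only if $m\supseteq m^*$. The overfitted models form $\cM_+=\{m\in\cM:m\supsetneq m^*\}$, which we take to be nonempty.

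Let $f^t_\theta=f_\theta(X_{t-1},X_{t-2},\dots)$, $H_\theta=M_\theta^2$, $H^t_\theta=H_\theta(X_{t-1},X_{t-2},\dots)$ and
\[
q_t(\theta)=\frac{(X_t-f_\theta^t)^2}{H_\theta^t}+\log H^t_\theta .
\]
A hat on these quantities means that the $X_s$, $s\le0$, are replaced by zeros. The QMLE $\wh\theta(m)$ maximizes $\wh L_n=-\frac12\sum_{t=1}^n\wh q_t$ over $\Theta(m)$, and the selected model is
\begin{equation}\label{crit}
\wh m\in\argmin_{m\in\cM}\wh C(m),\qquad \wh C(m)=-2\wh L_n\big(\wh\theta(m)\big)+\kappa_n(m).
\end{equation}

\subsection{Assumptions}

\noindent\textbf{H1.} \emph{If $\theta\in\bigcup_{m\in\cM}\Theta(m)$ and $(f^0_\theta,H^0_\theta)=(f^0_{\theta^*},H^0_{\theta^*})$ a.s., then $\theta=\theta^*$.}

\medskip
The next assumption allows sign constraints on superfluous coefficients. An interior point corresponds to $J=\emptyset$.

\medskip
\noindent\textbf{H2.} \emph{There are a set $J\subset\{1,\dots,d\}\setminus m^*$ and a closed ball $\mathcal B$ centred at $\theta^*$ such that $\cV:=\Theta\cap\mathcal B=\{\theta\in\mathcal B:\theta_i\ge0\text{ for }i\in J\}$.}

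\medskip
\noindent\textbf{H3.} \emph{$H_\theta\ge\underline h>0$ on $\Theta$. The functions $f^t_\theta,H^t_\theta,\wh f^t_\theta,\wh H^t_\theta$ are a.s.\ continuous on $\Theta$ and $C^2$ on $\cV$. With}
\[
a_t=\partial f^t_{\theta^*}\big/\sqrt{H^t_{\theta^*}},\qquad b_t=\partial H^t_{\theta^*}\big/H^t_{\theta^*},
\]
\emph{the variables $\log H^0_{\theta^*}$, $|a_0|^2$, $|b_0|^2$ and $\|\partial^2q_0\|_\cV$ are integrable.}

\medskip
The score and the limiting Hessian are then
\[
s_t:=-\partial q_t(\theta^*)=2\xi_ta_t+(\xi_t^2-1)b_t,\qquad F:=\E\,\partial^2q_0(\theta^*)=\E[2a_0a_0^\top+b_0b_0^\top].
\]
If $\mu_4<\infty$, we also put $G=\E[s_0s_0^\top]$.

\medskip
\noindent\textbf{H4.} \emph{$F$ is positive definite on $\R^m$ for each $m\in\cM_+$.}

\medskip
\noindent\textbf{H5.} \emph{Almost surely,}
\[
\sum_{t\le n}\big(\|\wh q_t-q_t\|_\Theta+\|\partial^2\wh q_t-\partial^2q_t\|_\cV\big)=o(n),\qquad\sum_{t\le n}\|\partial\wh q_t-\partial q_t\|_\cV=O(\sqrt n).
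\]

H1 and H4 play the role of Assumptions A1 and A2 of \cite{Kam}. As there, they exclude non-identifiable overfits, such as an ARMA model with both orders too large. Section \ref{s3} verifies H3 and H5 for the Lipschitz classes of \cite{Kam}, and all the assumptions for GARCH models with arbitrary noise.

\subsection{Consistency Result}

Call a positive sequence $(\kappa_n)$ \emph{admissible} if $\kappa_n$ is nondecreasing and tends to $\infty$, and $\kappa_n/n$ is nonincreasing and tends to $0$. Finitely many terms do not matter, so $2\ell_n$ and $\log n$ count as admissible. The tail of the noise enters through the condition
\begin{equation}\label{J}
\sum_n\PP(\xi_0^4>n\kappa_n)<\infty
\end{equation}
and through the number
\begin{equation}\label{rho}
\rho=\inf\Big\{r>0:\ \sum_n\frac1n\exp\Big(-\frac{r\kappa_n}{v_n}\Big)<\infty\Big\}\in[0,\infty],\qquad v_n=\E[\xi_0^4;\ \xi_0^4\le n\kappa_n].
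\end{equation}
The family enters through the directions that an overfitted model adds to $m^*$. For $m\supseteq m^*$ let $K_m=\{h\in\R^m:h_i\ge0\text{ for }i\in J\}$. For $m\in\cM_+$ define the nonempty compact set
\[
\cE_m=\{e\in K_m:\ e^\top Fe=1,\ e^\top Fh=0\text{ for all }h\in\R^{m^*}\}.
\]
Put $\Gamma=G/\mu_4$ if $\mu_4<\infty$, and $\Gamma=\E[b_0b_0^\top]$ if $\mu_4=\infty$. Set
\[
\lambda(m)=\max_{e\in\cE_m}e^\top\Gamma e,\qquad\lambda^*=\max_{m\in\cM_+}\frac{\lambda(m)}{D_m-D_{m^*}}.
\]
We say that $m\in\cM_+$ \emph{acts on the volatility} if $\PP(e^\top b_0>0)>0$ for some $e\in\cE_m$.

We first describe the fluctuations of the quasi-likelihood ratio
\[
\Lambda_n(m)=2\wh L_n\big(\wh\theta(m)\big)-2\wh L_n\big(\wh\theta(m^*)\big).
\]

\begin{proposition}\label{p1}
Assume H1--H5. Let $(\kappa_n)$ be admissible and $m\in\cM_+$.
\begin{enumerate}
\item[(i)] If \eqref{J} holds and $(\rho,\lambda(m))\neq(\infty,0)$, then $\limsup_n\Lambda_n(m)/\kappa_n=\rho\,\lambda(m)$ a.s.
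\item[(ii)] If \eqref{J} fails and $m$ acts on the volatility, then $\limsup_n\Lambda_n(m)/\kappa_n=\infty$ a.s.
\end{enumerate}
\end{proposition}

This leads to the first main result.

\begin{theo}\label{th1}
Assume H1--H5 and $\lambda^*>0$. If $\mu_4=\infty$, assume that some $m\in\cM_+$ acts on the volatility. Let $(\kappa_n)$ be admissible, and put
\[
c_{min}=\rho\,\lambda^*\ \text{ if \eqref{J} holds},\qquad c_{min}=\infty\ \text{ otherwise}.
\]
Let $\wh m$ be given by \eqref{crit} with $\kappa_n(m)=c\,\kappa_nD_m$, $c>0$.
\begin{enumerate}
\item[(i)] If $c>c_{min}$, then almost surely $\wh m=m^*$ for all large $n$.
\item[(ii)] If $c<c_{min}$, then almost surely $\wh m\in\cM_+$ for infinitely many $n$.
\end{enumerate}
\end{theo}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th1}, the following hold.
\begin{enumerate}
\item[(i)] (HQ.) For $\kappa_n=2\log\log n$, we have $c_{min}<\infty$ if and only if $\mu_4<\infty$, and then
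\[
c_{min}=\max_{m\in\cM_+}\ \max_{e\in\cE_m}\ \frac{e^\top Ge}{2(D_m-D_{m^*})}.
\]
\item[(ii)] (BIC.) For $\kappa_n=\log n$, we have $c_{min}=\infty$ if $\E[\xi_0^4/\log(2+|\xi_0|)]=\infty$. Otherwise
\[
c_{min}=\lambda^*\,\limsup_{y\to\infty}\frac{\log\log y}{\log y}\,\E[\xi_0^4;\ \xi_0^4\le y].
\]
\item[(iii)] (Power tails.) If $\PP(|\xi_0|>x)\asymp x^{-p}$ as $x\to\infty$, with $2<p<4$, then for any $c>0$ the criterion is strongly consistent if and only if $\sum_n(n\kappa_n)^{-p/4}<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem1}
\begin{enumerate}
\item For Gaussian noise $G=2F$. If $m^*$ has a one-parameter extension in $\cM$, Corollary \ref{cor}(i) gives $c_{min}=1$, in agreement with \cite{HQ}. The value $1/2$ given in \cite{Kam} is too small: a factor $2$ is lost in the equivalence (4.1) of that paper.
\item By Proposition \ref{p1}(i), consistency holds as soon as \eqref{J} holds, $\rho<\infty$ and $c>\rho\lambda^*$. The two non-degeneracy assumptions serve only for the converse. The value $c=c_{min}$ is not decided here.
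\end{enumerate}
\end{remark}

\subsection{Algorithm of Calibration of the Penalty}

By Theorem \ref{th1}, even the order of the right penalty depends on the unknown noise law. We now compute a penalty from the data, under one more assumption.

\medskip
\noindent\textbf{S.} \emph{The largest model $\overline m=\{1,\dots,d\}$ belongs to $\cM$. There are reals $\nu_1,\dots,\nu_d$ such that, with $Q_\sigma=\mathrm{diag}(\sigma^{\nu_1},\dots,\sigma^{\nu_d})$ for $\sigma>0$,}
\[
f_{Q_\sigma\theta}=f_\theta,\qquad H_{Q_\sigma\theta}=\sigma H_\theta\qquad\text{\emph{whenever} }\theta,\,Q_\sigma\theta\in\cV .
\]

This stability under rescaling holds for ARMA models with unknown variance, and for GARCH, ARMA-GARCH and APARCH models with a given power.

\begin{algo}\label{alg}
Fix $c>1$ and $\eps\in(0,\frac14]$ with $(1+4\eps)^2<c$. Let $k_n=\lceil11\eps^{-2}\log\log n\rceil$.
\begin{enumerate}
\item Compute $\overline\theta_n=\wh\theta(\overline m)$, the matrix $\wh F_n=\frac1n\sum_{t\le n}\partial^2\wh q_t(\overline\theta_n)$, and the standardized scores $\wh z_t=-\wh F_n^{-1/2}\partial\wh q_t(\overline\theta_n)$, $t\le n$.
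\item Let $T_n$ be the set of indices of the $k_n$ largest $|\wh z_t|$. Put
\[
\Psi_n=\Big(2\log\log n\ \lambda_{\max}\Big(\sum_{t\notin T_n}\wh z_t\wh z_t^\top\Big)\Big)^{1/2}+2\sum_{t\in T_n}|\wh z_t|,\qquad\wh\kappa_n=\frac{\Psi_n^2}{2n}.
\]
\item Select $\wh m$ by \eqref{crit} with $\kappa_n(m)=c\,\wh\kappa_nD_m$.
\end{enumerate}
\end{algo}
\noindent If the $\wh z_t$ are undefined, put $\wh\kappa_n=0$. Almost surely this happens only finitely often.

\begin{theo}\label{th2}
Assume H1--H5 and S. Whatever the law of the noise in \eqref{model}, Algorithm \ref{alg} satisfies
\[
\wh m=m^*\quad\text{for all large $n$, almost surely.}
\]
If $\mu_4<\infty$, then moreover $\wh\kappa_n/\log\log n\to\lambda_{\max}(F^{-1}G)$ a.s.
\end{theo}

\begin{remark}
Suppose that $\mu_4<\infty$ and $G$ is proportional to $F$, as for Gaussian noise or pure volatility models, and that $m^*$ has a one-parameter extension in $\cM$. Then $\wh\kappa_n\sim2c_{min}\log\log n$, with $c_{min}$ as in Corollary \ref{cor}(i). So the factor $c>1$ cannot be replaced by any $c<1$. The constant $11$ is chosen to keep the proof simple; we make no claim about small samples.
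\end{remark}

Stability under rescaling cannot simply be dropped from Theorem \ref{th2}, even if one changes the procedure. The argument is in the spirit of \cite{BS,DP}.

\begin{proposition}\label{p2}
Let $X_t=\sqrt{1+\theta}\,\xi_t$, $\Theta=[-\frac34,\frac34]$ and $\cM=\{\emptyset,\{1\}\}$. No selection rule is consistent, even in probability, for all interior $\theta^*$ and all noise laws.
\end{proposition}

\section{\textsc{Examples}}\label{s3}

\subsection{Lipschitz Classes}

\begin{proposition}\label{p3}
Let $f_\theta,M_\theta$ be $C^2$ in $\theta$ and $H_\theta\ge\underline h>0$. Suppose that, for $i=0,1,2$,
\[
\|\partial^if_\theta(x)-\partial^if_\theta(y)\|_\Theta+\|\partial^iM_\theta(x)-\partial^iM_\theta(y)\|_\Theta\le\sum_j\alpha_j^{(i)}|x_j-y_j|,
\]
with $\sum_j\big(\sqrt j\,(\alpha_j^{(0)}+\alpha_j^{(1)})+\alpha_j^{(2)}\big)<\infty$. If $\E X_0^4<\infty$, then H3 and H5 hold. The same is true if $f_\theta=0$, the bound holds with $H_\theta$ and $|x_j^2-y_j^2|$ in place of $M_\theta$ and $|x_j-y_j|$, and $\E X_0^8<\infty$.
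\end{proposition}

This covers the classes $\mathcal H$ (with $r=4$) and $\widetilde{\mathcal H}$ (with $r=8$) of \cite{Kam}, and a decay $O(j^{-\gamma})$ with $\gamma>3/2$ is enough in place of $\gamma>2$. The condition on second derivatives is not displayed in \cite{Kam}, but is used there through \cite{BW}.

\subsection{GARCH Models with Arbitrary Noise}

Let $f_\theta=0$ and $H^t_\theta=\omega+\sum_{i=1}^q\alpha_iX_{t-i}^2+\beta H_\theta^{t-1}$. Take $\Theta=[\underline\omega,\overline\omega]\times[0,1]^q\times[0,\overline\beta]$ with $\underline\omega>0$ and $\overline\beta<1$. Assume
\[
\underline\omega<\omega^*<\overline\omega,\qquad\alpha_1^*>0,\qquad0<\beta^*<\overline\beta,\qquad\textstyle\sum_i\alpha_i^*+\beta^*<1 .
\]
The last condition gives a causal stationary solution with $\E X_0^2<\infty$ for every noise law. Let $m^*$ be the support of $\theta^*$, and let $\cM$ contain $m^*$ and $\overline m\neq m^*$.

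\begin{proposition}\label{p4}
For every noise law, this family satisfies H1--H5 and S. Each $m\in\cM_+$ acts on the volatility, and $\lambda(m)=1-1/\mu_4$. For every deterministic positive sequence $\kappa_n=o(n)$, there is a noise law under which the penalty $\kappa_nD_m$ almost surely overfits infinitely often.
\end{proposition}

For instance, with standardized Student noise with $4$ degrees of freedom, no multiple of the BIC penalty is strongly consistent. With $3$ degrees of freedom, the penalty $n^{1/3}(\log n)^sD_m$ is strongly consistent if and only if $s>4/3$. Algorithm \ref{alg} is strongly consistent in all these cases.

\section{Proofs}\label{s4}

Lemmas \ref{Lexp}--\ref{Lblock} are stated and proved in Section \ref{slem}. We write
\[
S_n=\sum_{t\le n}s_t,\qquad x_n=\sqrt{n\kappa_n},\qquad\phi_n=\kappa_n/v_n .
\]
Order relations between random quantities hold almost surely.

\subsection{Proof of Theorem \ref{th1}}

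\subsubsection{Overfitting Case}
For $m\in\cM_+$ we have $\wh C(m)-\wh C(m^*)=c\,\kappa_n(D_m-D_{m^*})-\Lambda_n(m)$. Note that \eqref{J} can fail only if $\mu_4=\infty$. By Proposition \ref{p1}, if $c>c_{min}$, this difference is eventually positive for every $m\in\cM_+$. If $c<c_{min}$, it is negative infinitely often for some $m\in\cM_+$.

\subsubsection{Misspecification/Underfitting Case}\label{under}
Let $m\not\supseteq m^*$. By Lemma \ref{Lexp}(a), $\liminf_n(\wh C(m)-\wh C(m^*))/n>0$ for any penalty that is almost surely $o(n)$. So $m$ is selected only finitely often. Since $\cM$ is finite, the theorem follows. \qed

\subsubsection{Proof of Corollary \ref{cor}}
(i) The series in \eqref{rho} is $\sum n^{-1}(\log n)^{-2r/v_n}$, and $v_n\to\mu_4$. Hence $\rho=\mu_4/2$.

(ii) Condition \eqref{J} is equivalent to $\E[\xi_0^4/\log(2+|\xi_0|)]<\infty$. The upper limit in the statement equals $L=\limsup v_n\ell_n/\log n$, and the series in \eqref{rho} converges for $r>L$. Let $r<L'<L$, and take $\eta>0$ with $r(1+\eta)<L'$. For infinitely many $N$ we have $v_N\ge L'\log N/\ell_N$, and then $\phi_n\le(1+\eta)\ell_N/L'$ for $N\le n\le N^{1+\eta}$. These $n$ contribute at least a constant times $(\log N)^{1-r(1+\eta)/L'}$ to the series, which therefore diverges. So $\rho=L$.

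(iii) Here \eqref{J} is the stated condition. Moreover $v_n\asymp(n\kappa_n)^{1-p/4}$, so $n^{-1}e^{-r\phi_n}\le v_n/(rn\kappa_n)\asymp(n\kappa_n)^{-p/4}$. Thus \eqref{J} implies $\rho=0$. \qed

\subsection{Proof of Theorem \ref{th2}}

Since $\overline m\in\cM_+$, the matrix $F$ is positive definite. Let $\vartheta=(\nu_i\theta_i^*)_{i\le d}\in\R^{m^*}$. Differentiating the identities in S with respect to $\sigma$ gives
\begin{equation}\label{scale}
\vartheta^\top a_t=0,\qquad\vartheta^\top b_t=1,\qquad\text{hence}\qquad F\vartheta=\E b_0,\qquad\vartheta^\top F\vartheta=1 .
\end{equation}
Differentiating $q_t(Q_\sigma\theta)=(X_t-f_\theta^t)^2/(\sigma H_\theta^t)+\log(\sigma H_\theta^t)$ at $\theta=\theta^*$ gives, for $\sigma$ near $1$,
\begin{equation}\label{z0}
z_t^0:=-\sigma F^{-1/2}Q_\sigma\,\partial q_t(Q_\sigma\theta^*)=F^{-1/2}\big(2\xi_ta_t+(\xi_t^2-\sigma)b_t\big).
\end{equation}
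So we may change the centring of $\xi_t^2$ in the score without leaving $\Theta(m^*)$.

For an array $z=(z_t)_{t\le n}$, let $\|z\|_1=\sum|z_t|$, $\|z\|_2^2=\sum|z_t|^2$, and let $\Top(z)$ be the sum of the $k_n$ largest $|z_t|$. Then $\Top$ is a norm and $\Top(z)\le\min(\|z\|_1,\sqrt{k_n}\|z\|_2)$. Given a unit vector $e_0$ and $\tau>0$, define the subadditive functional
\[
\Phi(z)=\Big(2\ell_n\sum_{t\le n}\min(|e_0^\top z_t|,\tau)^2\Big)^{1/2}+\Top(z).
\]
In Steps 1 and 2 we choose $e_0$ and, for each $n$, numbers $\sigma=\sigma_n\to1$ and $\tau=\tau_n$, an array $z$ and a possibly random scale $\Xi_n$. With $\theta_n=Q_\sigma\theta^*$ and $U_n=-\sum_{t\le n}\partial\wh q_t(\theta_n)$, they will satisfy
\begin{gather}
|F^{-1/2}U_n|\le(1+2\eps+o(1))\,\Xi_n,\label{P1}\\
\Phi(z)-\ell_n\tau/2\ge(1-\eps-o(1))\,\Xi_n,\label{P2}\\
\ell_n\tau=O(\Xi_n),\qquad\sqrt n+\sqrt{\ell_n}\,\|z-z^0\|_2=o(\Xi_n).\label{P3}
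\end{gather}
By \eqref{z0} and H5,
\begin{equation}\label{Uz}
F^{-1/2}U_n=(I+o(1))\sum_{t\le n}z_t^0+O(\sqrt n).
\end{equation}
We also use Stout's LIL \cite{Sto}: stationary ergodic square integrable martingale differences $Y_t$ satisfy $\limsup_n|\sum_{t\le n}Y_t|/\sqrt{2n\ell_n}=(\E Y_0^2)^{1/2}$ a.s.

\medskip
\noindent\emph{Step 1: the case $\mu_4<\infty$.} Let $\overline\lambda=\lambda_{\max}(F^{-1/2}GF^{-1/2})$, with unit eigenvector $e_0$. By \eqref{scale}, $\overline\lambda\ge\vartheta^\top G\vartheta=\mu_4-1>0$. Take $\sigma=1$, $z=z^0$, $\tau=n^{1/4}$ and $\Xi_n=(2\overline\lambda n\ell_n)^{1/2}$. Stout's LIL, applied on finite nets of the unit sphere, gives \eqref{P1}. The ergodic theorem gives \eqref{P2}. Both hold with $0$ in place of $\eps$, and \eqref{P3} is clear.

\medskip
\noindent\emph{Step 2: the case $\mu_4=\infty$.} Let $N_j=\lceil\exp(j/\log j)\rceil$, so that $N_j/N_{j-1}\to1$ and $\ell_{N_j}\sim\log j$. For $N_{j-1}<n\le N_j$, write $N=N_j$, $\ell=\ell_N$ and $p=4\ell/(\eps^2N)$. Choose $u=u_j$ with $\PP(\xi_0^2>u)\le p\le\PP(\xi_0^2\ge u)$, and put
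\begin{gather*}
\sigma=\E\min(\xi_0^2,u),\qquad\eta_t=\min(\xi_t^2,u)-\sigma,\qquad w=\E\eta_0^2,\qquad\tau=\sqrt{w/p},\qquad\Delta=\sqrt{2Nw\ell},\\
z_t=(\xi_t^2-\sigma)F^{-1/2}b_t,\qquad e_0=F^{1/2}\vartheta,\qquad\Xi_n=\Delta+\Top(z).
\end{gather*}
As $j\to\infty$ we have $u\to\infty$, $\sigma\to1$ and $w\to\infty$, so $\sqrt{n\ell_n}=o(\Delta)$. Also $\ell\tau=\eps\Delta/(2\sqrt2)$, and $\|z-z^0\|_2=O(\sqrt n)$ by the ergodic theorem. This proves \eqref{P3}.

Since $w\ge p(u-\sigma)^2$, we have $|\eta_t|\le u-\sigma\le\tau$ for large $j$. The Chernoff bound for i.i.d.\ variables in $[0,\tau^2]$ gives
\[
\PP\Big(\sum_{t\le N_{j-1}}\eta_t^2\le(1-\eps)N_{j-1}w\Big)\le\exp\Big(-\frac{\eps^2N_{j-1}w}{2\tau^2}\Big)=\exp\Big(-\frac{2\ell N_{j-1}}{N}\Big),
\]
which is summable in $j$. By \eqref{scale}, $|e_0|=1$ and $e_0^\top z_t=\xi_t^2-\sigma$, so $\min(|e_0^\top z_t|,\tau)\ge|\eta_t|$. Hence $\Phi(z)\ge(\sqrt{1-\eps}-o(1))\Delta+\Top(z)$. As $\sqrt{1-\eps}-\eps/(4\sqrt2)\ge1-\eps$ for $\eps\le\frac14$, we get \eqref{P2}.

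For \eqref{P1}, fix a unit vector $e$. Put $y_t=\eta_t\,e^\top F^{-1/2}b_t$ and $I_t=\one\{\xi_t^2>u\text{ or }y_t>\tau\}$. Since $u\ge\sigma$, we have $|e^\top z_t-y_t|+|y_t|=|e^\top z_t|$, and therefore
\begin{equation}\label{split}
e^\top z_t\le\min(y_t,\tau)+|z_t|I_t .
\end{equation}
The $y_t$ are martingale differences. Because $\E b_0b_0^\top\le F$, the ergodic theorem shows that, for all large $j$,
\[
\sum_{t\le N}\E_{t-1}y_t^2\le(1+\eps)Nw,\qquad\sum_{t\le N}\E_{t-1}I_t\le Np+\frac{(1+\eps)Nw}{\tau^2}\le\frac{9\ell}{\eps^2}.
\]
Apply Lemma \ref{Lmart}(a) to $\min(y_t,\tau)$ with $h=(1+\eps)\ell$, and to $I_t-\E_{t-1}I_t$ with $h=2\ell$. In both cases $e^{-h}$ is summable in $j$. So, for all large $j$,
\begin{gather*}
\max_{n\le N}\sum_{t\le n}\min(y_t,\tau)\le(1+\eps)(\Delta+\ell\tau)\le(1+2\eps)\Delta,\\
\sum_{t\le N}I_t\le(9+6\eps+2\eps^2)\,\ell/\eps^2\le k_{N_{j-1}} .
\end{gather*}
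By \eqref{split}, $e^\top\sum_{t\le n}z_t\le(1+2\eps)\Xi_n$ for all large $n$. Using finite nets of the sphere, $|\sum_{t\le n}z_t|\le(1+2\eps+o(1))\Xi_n$. Finally $\sum_{t\le n}\xi_ta_t=O(\sqrt{n\ell_n})=o(\Xi_n)$ by Stout's LIL, and \eqref{Uz} gives \eqref{P1}.

\medskip
\noindent\emph{Step 3: passage to the estimated scores.} By Lemma \ref{Lexp} and \eqref{P1}, $|\overline\theta_n-\theta_n|=O(\Xi_n/n)$, and the matrix $P_n=\sigma F^{-1/2}Q_\sigma\wh F_n^{1/2}$ tends to $I$. Put $d_t=z_t-P_n\wh z_t$ and $h_t=\|\partial^2q_t\|_\cV$. By \eqref{z0} and the mean value theorem on the convex set $\cV$, we have $|d_t|\le d_t'+d_t''$, where, for a finite random $C$,
\[
d_t'=|z_t-z_t^0|+C\,\Xi_nn^{-3/4},\qquad d_t''=C\|\partial\wh q_t-\partial q_t\|_\cV+C\,\frac{\Xi_n}{n}\,h_t\one\{h_t>n^{1/4}\}.
\]
By \eqref{P3}, H5 and the ergodic theorem,
\begin{equation}\label{dd}
\sqrt{\ell_n}\,\|d'\|_2=o(\Xi_n),\qquad\|d''\|_1=o(\Xi_n).
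\end{equation}
Consequently
\[
\Phi(d)\le(\sqrt{2\ell_n}+\sqrt{k_n})\|d'\|_2+(2\ell_n\tau\|d''\|_1)^{1/2}+\|d''\|_1=o(\Xi_n).
\]
In the first term of $\Phi(P_n\wh z)$, separate the indices in $T_n$ from the others. With $\|P_n\|$ the operator norm, those in $T_n$ contribute at most
\[
\big(2\ell_n\tau\|P_n\|\Top(\wh z)\big)^{1/2}\le\ell_n\tau/2+\|P_n\|\Top(\wh z).
\]
Hence $\Phi(P_n\wh z)\le\|P_n\|\Psi_n+\ell_n\tau/2$. Subadditivity of $\Phi$ and \eqref{P2} now give
\begin{equation}\label{Psi}
\Psi_n\ge(1-\eps-o(1))\,\Xi_n .
\end{equation}

\noindent\emph{Step 4: consistency.} For $m\in\cM_+$, Lemma \ref{Lexp}(c) gives $2n\Lambda_n(m)\le(1+o(1))|F^{-1/2}U_n|^2$. By \eqref{P1} and \eqref{Psi},
\[
\limsup_n\frac{\Lambda_n(m)}{\wh\kappa_n}\le\Big(\frac{1+2\eps}{1-\eps}\Big)^2\le(1+4\eps)^2<c .
\]
So $m$ is selected only finitely often.

To exclude the other models by Section \ref{under}, we show that $\wh\kappa_n=o(n)$. For large $n$, $|\wh z_t|\le C(\|\partial q_t\|_\cV+\|\partial\wh q_t-\partial q_t\|_\cV)$, and $\|\partial q_t\|_\cV\le|s_t|+h_t\operatorname{diam}\cV$ is integrable. Since $k_n=o(n)$, the ergodic theorem and H5 give $\|\wh z\|_1=O(n)$ and $\Top(\wh z)=o(n)$. For $t\notin T_n$ we have $|\wh z_t|\le\Top(\wh z)/k_n$, so
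\[
\ell_n\sum_{t\notin T_n}|\wh z_t|^2\le\frac{\ell_n}{k_n}\Top(\wh z)\|\wh z\|_1=o(n^2).
\]
Thus $\Psi_n=o(n)$, as required.

\medskip
\noindent\emph{Step 5: size of the penalty when $\mu_4<\infty$.} By Step 1, \eqref{Psi} holds with $0$ in place of $\eps$. For the converse, the ergodic theorem gives
\[
\Top(z)^2\le k_n\Big(k_n\sqrt n+\sum_{t\le n}|z_t|^2\one\{|z_t|>n^{1/4}\}\Big)=o(n\ell_n).
\]
Since $\Top(d)=o(\Xi_n)$, we get $\Top(\wh z)=o(\Xi_n)$. Hence $\tau':=\max_{t\notin T_n}|P_n\wh z_t|=o(\sqrt{n/\ell_n})$. For a unit vector $e$ and $t\notin T_n$,
\[
|e^\top P_n\wh z_t|\le|e^\top z_t|+d_t'+\min(d_t'',\tau').
\]
By \eqref{dd}, $\|d'\|_2^2=o(n)$ and $\sum_t\min(d_t'',\tau')^2\le\tau'\|d''\|_1=o(n)$. Therefore $\lambda_{\max}(\sum_{t\notin T_n}\wh z_t\wh z_t^\top)\le(\overline\lambda+o(1))n$. So $\Psi_n\sim\Xi_n$, that is, $\wh\kappa_n\sim\overline\lambda\ell_n$. \qed

\subsection{Proofs of the Propositions}

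\subsubsection{Proof of Proposition \ref{p1}}
Lemma \ref{Lexp}(c) with $\theta_n=\theta^*$, together with H5, gives
\begin{equation}\label{LR}
2n\Lambda_n(m)=\max_{e\in\cE_m}(e^\top U_n)_+^2+o(|U_n|^2),\qquad U_n=S_n+o(x_n).
\end{equation}

\noindent\emph{(i), upper bound.} Suppose $\rho<r<\infty$. Let $R>1$ and $n_{k+1}=\lceil Rn_k\rceil$, so that $n_{k+1}\le R^2n_k$ for large $k$. For $n_k\le n\le n_{k+1}$, admissibility gives $\phi_n\le R^2\phi_{n_k}$ and $x_{n_{k+1}}\le R^2x_n$. The first inequality implies $\sum_k\exp(-rR^2\phi_{n_k})<\infty$. Apply Lemma \ref{Lblock}(a), then let $R\downarrow1$ and $r\downarrow\rho$. For each $e\in\R^d$ we obtain
\[
\limsup_n|e^\top S_n|/x_n\le(2\rho\,e^\top\Gamma e)^{1/2}\quad\text{a.s.}
\]
In particular $S_n=O(x_n)$. Finite nets of $\cE_m$ and \eqref{LR} give $\limsup\Lambda_n(m)/\kappa_n\le\rho\lambda(m)$.

\medskip
\noindent\emph{(i), lower bound.} Since $\Lambda_n(m)\ge0$, we may assume $\rho>0$ and $\lambda(m)>0$. Let $0<r<\rho$ and $R>2$. In each interval $[R^j,R^{j+1})$ choose an integer minimizing $\phi_n$. Keeping either the even or the odd $j$, we get a sequence with $n_{k+1}\ge Rn_k$ and $\sum_ke^{-r\phi_{n_k}}=\infty$. The terms of this series tend to $0$ by Lemma \ref{Lblock}. So we can keep only successive finite groups of terms, the $j$th having all terms at most $2^{-j}$ and sum in $[1,2]$. After this thinning,
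\[
\sum_ke^{-r\phi_{n_k}}=\infty,\qquad\sum_ke^{-2r\phi_{n_k}}<\infty .
\]
Lemma \ref{Lblock}(a) gives $\max_{n\le n_k}|S_n|=O(x_{n_k})$, even if $\rho=\infty$. This controls the remainder in \eqref{LR}. Apply Lemma \ref{Lblock}(b) to an $e\in\cE_m$ with $e^\top\Gamma e=\lambda(m)$. For infinitely many $k$, there is $n\in(n_{k-1},n_k]$ with
\[
2n\Lambda_n(m)\ge\big(2r\lambda(m)(1-2/R)-o(1)\big)x_{n_k}^2 .
\]
As $x_{n_k}^2\ge n\kappa_n$, it remains to let $R\to\infty$ and $r\uparrow\rho$.

\medskip
\noindent\emph{(ii).} We show that infinitely often a single innovation dominates both $x_n$ and the preceding sum. Put $\zeta_t=1+\xi_t^2$ and $g(y)=\E\min(\zeta_0^2/y^2,\zeta_0/y)$. The function $g$ decreases continuously from $\infty$ to $0$. Following \cite{Kla}, define $\chi_n$ by $ng(\chi_n)=1$. Since $y^2g(y)$ is nondecreasing and $yg(y)$ is nonincreasing, $\chi_n/\sqrt n$ is nondecreasing and $\chi_n/n$ is nonincreasing. So Lemma \ref{Ltame} applies to the sequence $y_n=\max(x_n,\chi_n)$.

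If $\sum\PP(\zeta_0>y_n)$ were finite, Lemma \ref{Ltame}(b) would give $ng(y_n)\to0$. Then $y_n=x_n$ for large $n$, and \eqref{J} would hold. So this series diverges, and by Lemma \ref{Ltame}(a) so does $\sum\PP(\zeta_0>Ly_n)$ for every $L>0$. Hence there are $L_n\to\infty$ with $\sum\PP(\zeta_0>L_ny_n)=\infty$.

We have $|s_t|\le\zeta_t(|a_t|+|b_t|)$, and the two factors are independent. Split each $s_t$ according to whether $\zeta_t\le\chi_n$, and centre both parts conditionally. This gives
\[
\E|S_{n-1}|\le\big(n\E[|s_0|^2;\zeta_0\le\chi_n]\big)^{1/2}+2n\E[|s_0|;\zeta_0>\chi_n]\le C\chi_n .
\]
Choose $e\in\cE_m$ and $B>0$ such that the events $C_n=\{e^\top b_n\ge1/B,\ |a_n|+|b_n|\le B\}$ have positive probability. Put
\[
A_n=\{\zeta_n>L_ny_n\},\qquad B_n=C_n\cap\{|S_{n-1}|\le\sqrt{L_n}\,y_n\}.
\]
The shift on an i.i.d.\ sequence is mixing. With Markov's inequality, this gives $\PP(B_n\cap\Omega')\to\PP(C_0)\PP(\Omega')$ for every event $\Omega'$. By Lemma \ref{Lmart}(c), $A_n\cap B_n$ occurs infinitely often a.s. Along these $n$ we have $U_n=\zeta_n(b_n+o(1))$. Then \eqref{LR} gives $2n\Lambda_n(m)\ge(B^{-2}-o(1))\zeta_n^2$, and $\zeta_n^2\ge L_n^2n\kappa_n$. \qed

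\subsubsection{Proof of Proposition \ref{p2}}
Suppose that such a rule exists. We construct symmetric laws $P_j$ for $X_0$, with variance $1-2^{-j}$. Let $P_1$ have mass $\frac12$ at $0$ and $\frac14$ at each of $\pm1$. Given $P_j$, choose $n_j>n_{j-1}$ such that the rule selects $\{1\}$ with probability at least $\frac34$ on $n_j$ observations from $P_j$. Obtain $P_{j+1}$ by moving mass $2^{-j-2}/n_j$ from $0$, in equal parts, to $\pm\sqrt{2n_j}$.

The limit law $P$ is symmetric, has an atom at $0$ and has variance $1$. Its true model is therefore $\emptyset$. Its total variation distance to $P_j$ is at most $1/(4n_j)$. So under $P$ the rule errs with probability at least $\frac12$ at every sample size $n_j$, a contradiction. \qed

\subsubsection{Proof of Proposition \ref{p3}}
Put $\Delta^{(i)}_{t,k}=\sum_{j\ge k}\sum_{l\le i}\alpha_j^{(l)}|X_{t-j}|$ and $Y_t=1+|X_t|+\Delta^{(2)}_{t,1}\in L^4$. The functions $f^t_\theta$, $M^t_\theta$, their first two derivatives and their hatted versions are bounded by $CY_t$ on $\Theta$. For $i=1,2$, $\partial^iq_t$ is a polynomial of degree at most $i+2$ in $X_t-f^t_\theta$ and these derivatives, with coefficients polynomial in $1/M^t_\theta$. The same holds for $i=0$, apart from the term $2\log M^t_\theta$. On $[\sqrt{\underline h},\infty)$ the function $1/x$ is bounded, and $1/x$ and $\log x$ are Lipschitz. Hence
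\[
\|\partial^iq_t\|_\Theta\le CY_t^{i+2},\qquad\|\partial^i\wh q_t-\partial^iq_t\|_\Theta\le CY_t^{i+2}\min(1,\Delta^{(i)}_{t,t}),\qquad i=0,1,2,
\]
and H3 follows. By H\"older's inequality,
\[
\sum_tt^{-1/2}\,\E\|\partial\wh q_t-\partial q_t\|_\Theta\le C\sum_tt^{-1/2}\sum_{j\ge t}(\alpha_j^{(0)}+\alpha_j^{(1)})<\infty,
\]
and Kronecker's lemma gives the second part of H5. For the first part, bound $\Delta^{(i)}_{t,t}$ by $\Delta^{(2)}_{t,k}$ for $t\ge k$ and use the ergodic theorem. The resulting bound $C\,\E[Y_0^4\min(1,\Delta^{(2)}_{0,k})]$ tends to $0$ as $k\to\infty$. The second case is the same, with $X_t^2$ and $H_\theta$ in place of $X_t$ and $M_\theta$. \qed

\subsubsection{Proof of Proposition \ref{p4}}
H2 holds with $J$ the complement of $m^*$, and S holds with $\nu=(1,\dots,1,0)$. The other verifications use standard GARCH arguments \cite{BHK,FZ}. With $A(z)=\sum_i\alpha_iz^i$,
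\[
H^t_\theta=\frac{\omega}{1-\beta}+\sum_{j\ge1}c_j(\theta)X_{t-j}^2,\qquad\sum_{j\ge1}c_j(\theta)z^j=\frac{A(z)}{1-\beta z}.
\]

\emph{H1 and H4.} A summable combination $\sum_{j\ge1}c_jX_{t-j}^2$ is a.s.\ constant only if all $c_j$ vanish. Otherwise, for the first $j$ with $c_j\ne0$, the non-degenerate variable $\xi_{t-j}^2$ would be $\cF_{t-j-1}$-measurable. Thus $H^0_\theta=H^0_{\theta^*}$ implies $A(z)(1-\beta^*z)=A^*(z)(1-\beta z)$. Since $A^*(1/\beta^*)>0$, we get $\beta=\beta^*$, and then $\theta=\theta^*$. Likewise $e^\top\partial H^0_{\theta^*}=0$ implies $(1-\beta^*z)\sum_ie_{\alpha_i}z^i+e_\beta zA^*(z)=0$. Taking $z=1/\beta^*$ gives $e_\beta=0$, and then $e=0$.

\emph{H3.} On a small $\cV$ we have $c_j\ge\alpha_1\beta^{j-1}\ge\beta^j/C$ and $|\partial^ic_j|\le Cj^i\beta^j$ for $i\le2$. Since $x/(1+x)\le x^{1/3}$, it follows that $\beta^jX_{t-j}^2/H_\theta^t\le C\beta^{j/3}|X_{t-j}|^{2/3}$. Shrink $\cV$ so that $\beta^*\beta^{-2/3}<1$ on it. Then, for some $\varrho<1$,
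\[
\sup_{\theta\in\cV}\frac{H^t_{\theta^*}+|\partial H_\theta^t|+|\partial^2H_\theta^t|}{H^t_\theta}\le Y_t:=C\Big(1+\sum_j\varrho^j|X_{t-j}|^{2/3}\Big)\in L^3 .
\]
Hence $\|\partial^2q_t\|_\cV\le C(1+\xi_t^2)Y_t^3$, which is integrable because $\xi_t$ is independent of $Y_t$. The other conditions in H3 are immediate.

\emph{H5.} Almost surely $X_t^2=O(1+|t|)$ on $\Z$. So $\|\partial^i\wh H^t_\theta-\partial^iH^t_\theta\|_\Theta$ decays geometrically for $i\le2$, while $\|\partial^iH_\theta^t\|_\Theta=O(t)$. The sums in H5 are therefore bounded.

Here $a_t=0$, so $F=\E b_0b_0^\top$ and $\Gamma=(1-1/\mu_4)F$. For $e\in\cE_m$, we have $\E(e^\top b_0)^2=1$ and, by \eqref{scale}, $\E e^\top b_0=e^\top F\vartheta=0$. Thus $m$ acts on the volatility.

Finally, a sequence $\kappa_n=o(n)$ has an admissible majorant, so we may assume that it is admissible. Choose increasing $n_j\ge4^j$ with $x_{n_j}/n_j\le2^{-j-2}$. Give $\xi_0^2$ mass $1/n_j$ at $2x_{n_j}$ for $j\ge1$, and put the remaining mass at the point that makes $\E\xi_0^2=1$. Give $\xi_0$ a symmetric sign. Each $j$ contributes at least $1$ to the series \eqref{J}, so Proposition \ref{p1}(ii) applies. \qed

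\subsection{Technical Lemmas}\label{slem}

The first lemma combines Wald's consistency argument with the usual quadratic expansion over a cone (see \cite{And}). We need it with a moving centre and with no rate for the score.

\begin{lemma}\label{Lexp}
Under H1--H5, the following hold on one event of probability one.
\begin{enumerate}
\item[(a)] Let $m\in\cM$. If $m\not\supseteq m^*$, then $\liminf_n\big(\wh L_n(\theta^*)-\wh L_n(\wh\theta(m))\big)/n>0$. If $m\supseteq m^*$, then $\wh\theta(m)\to\theta^*$.
\item[(b)] $\frac1n\sum_{t\le n}\partial^2\wh q_t(\theta_n)\to F$ for every sequence $\theta_n\to\theta^*$ in $\Theta$.
\item[(c)] Let $\theta_n\to\theta^*$ in $\Theta(m^*)$ and $U_n=-\sum_{t\le n}\partial\wh q_t(\theta_n)$. For $m\in\cM_+$,
\[
|\wh\theta(m)-\theta_n|=O(|U_n|/n),\qquad2n\Lambda_n(m)=\max_{e\in\cE_m}(e^\top U_n)_+^2+o(|U_n|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
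(a) We have $q_0\ge\log\underline h$, and $q_0(\theta^*)$ is integrable. By H1, for $\theta\ne\theta^*$ in $\bigcup_m\Theta(m)$,
\[
\E q_0(\theta)-\E q_0(\theta^*)=\E\Big[\frac{H^0_{\theta^*}}{H^0_\theta}-1-\log\frac{H^0_{\theta^*}}{H^0_\theta}+\frac{(f^0_\theta-f^0_{\theta^*})^2}{H^0_\theta}\Big]\in(0,\infty].
\]
By monotone convergence, $\theta$ has a neighbourhood $O$ with $\E\inf_Oq_0>\E q_0(\theta^*)$. A compact subset $\mathcal C$ of $\bigcup_m\Theta(m)\setminus\{\theta^*\}$ is covered by finitely many such neighbourhoods. The ergodic theorem and H5 give $\liminf_n(\wh L_n(\theta^*)-\sup_{\mathcal C}\wh L_n)/n>0$, which implies both claims.

(b) This follows from H5 and the ergodic theorem, because $\E\sup_{\theta\in\cV,|\theta-\theta^*|\le\delta}|\partial^2q_0(\theta)-\partial^2q_0(\theta^*)|$ tends to $0$ with $\delta$.

(c) By (b), H5 and $S_n=o(n)$, we have $U_n=o(n)$. Let $m\in\cM_+\cup\{m^*\}$. If $h_n\in K_m$ tends to $0$, then $\theta_n+h_n\in\Theta(m)\cap\cV$ for large $n$ by H2. Taylor's formula and (b) give
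\[
2\wh L_n(\theta_n+h_n)-2\wh L_n(\theta_n)=\Pi_n(h_n)+o(n|h_n|^2),\qquad\Pi_n(h)=h^\top U_n-\tfrac n2h^\top Fh .
\]
For $h_n=\wh\theta(m)-\theta_n$, which eventually lies in $K_m$, the left side is nonnegative. So $|h_n|=O(|U_n|/n)$ by H4. The maximizer of $\Pi_n$ over $K_m$ is also $O(|U_n|/n)$. Using both choices of $h_n$,
\[
2\wh L_n(\wh\theta(m))-2\wh L_n(\theta_n)=\max_{K_m}\Pi_n+o(|U_n|^2/n).
\]
Now $K_{m^*}=\R^{m^*}$, and for $m\in\cM_+$ we have $K_m=\{h+re:h\in\R^{m^*},\,r\ge0,\,e\in\cE_m\}$. Moreover $\Pi_n(h+re)=\Pi_n(h)+re^\top U_n-nr^2/2$. Maximize over $r$ and $e$, and subtract the formula for $m^*$.
\end{proof}

The second lemma collects classical martingale tools. Part (a) is Freedman's inequality \cite{Fre}, and (b) is a variant of the lower bound in the same paper.

\begin{lemma}\label{Lmart}
Let $(Y_t)$ be adapted, $Z_n=\sum_{t\le n}Y_t$ and $\langle Z\rangle_n=\sum_{t\le n}\E_{t-1}Y_t^2$. Let $u,V,\tau>0$.
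\begin{enumerate}
\item[(a)] If $Y_t\le\tau$ and $\E_{t-1}Y_t\le0$, then
\[
\PP\Big(\max_{n\le N}Z_n\ge u,\ \langle Z\rangle_N\le V\Big)\le\exp\Big(-\frac{u^2}{2(V+u\tau/3)}\Big).
\]
The right side is at most $e^{-h}$ when $u=\sqrt{2Vh}+\tau h$.
\item[(b)] For each $\eta>0$ there is $\delta>0$ such that, if $|Y_t|\le\tau$, $\E_{t-1}Y_t=0$, $u\tau\le\delta V$ and $V\le\delta u^2$, then
\[
\PP\Big(\max_{n\le N}Z_n\ge u\ \text{ or }\ \langle Z\rangle_N\le V\Big)\ge\exp\Big(-\frac{(1+\eta)u^2}{2V}\Big).
\]
\item[(c)] Let $(\mathcal G_k)$ be a filtration, $A_k\in\mathcal G_k$ and $B_k\in\mathcal G_{k-1}$. Suppose that $\PP(A_k|\mathcal G_{k-1})\ge p_k$ for constants $p_k\ge0$ with $\sum p_k=\infty$, and that $\liminf_k\PP(B_k\cap\Omega')>0$ whenever $\PP(\Omega')>0$. Then $A_k\cap B_k$ occurs infinitely often a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<\lambda<3/\tau$ and $y\le\tau$ we have $e^{\lambda y}\le1+\lambda y+\psi y^2$, where $\psi=\lambda^2/(2-2\lambda\tau/3)$. So $\exp(\lambda Z_n-\psi\langle Z\rangle_n)$ is a supermartingale. Apply the maximal inequality with $\lambda=u/(V+u\tau/3)$.

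(b) It suffices to argue along any sequence of such martingales with $u\tau/V\to0$ and $u^2/V\to\infty$. Then $\tau^2/V\to0$. Continue the martingale after time $N$ with independent symmetric steps $\pm\tau$. Let $\varsigma$ be the last $n$ with $\langle Z\rangle_n\le V$. It is a bounded stopping time, $\langle Z\rangle_\varsigma\ge V-\tau^2$, and $\{Z_\varsigma\ge u\}$ is contained in the event of the statement.

Fix $\eta'>0$ and $\lambda=(1+\eta')u/V$. Let $\mathbb Q$ have density $\prod_{t\le\varsigma}e^{\lambda Y_t}/\E_{t-1}e^{\lambda Y_t}$. Since $\lambda\tau\to0$, uniformly in $t\le\varsigma$, we have $\log\E_{t-1}e^{\lambda Y_t}=(1+o(1))\lambda^2\E_{t-1}Y_t^2/2$. Likewise, under $\mathbb Q$ the conditional mean of $Y_t$ is $(1+o(1))\lambda\E_{t-1}Y_t^2$ and its conditional variance is at most $2\E_{t-1}Y_t^2$. Chebyshev's inequality gives $\mathbb Q(u\le Z_\varsigma\le(1+2\eta')u)\to1$. Hence, eventually,
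\[
\PP(Z_\varsigma\ge u)\ge\tfrac12\exp\Big(-\lambda(1+2\eta')u+(1+o(1))\frac{\lambda^2V}2\Big)=\exp\Big(-\frac{\big((1+\eta')(1+3\eta')+o(1)\big)u^2}{2V}\Big).
\]
Take $\eta'$ small.

(c) By L\'evy's conditional Borel--Cantelli lemma, it suffices that $\sum p_k\one_{B_k}=\infty$ a.s. If $\Omega'=\{\sum p_k\one_{B_k}\le L\}$ had positive probability, then $\sum p_k\PP(B_k\cap\Omega')\le L$, contrary to the assumptions.
\end{proof}

Parts (b) and (c) of the next lemma are essentially \cite[Lemma 1]{EL}.

\begin{lemma}\label{Ltame}
Let $(x_n)$ be any positive sequence such that $x_n/\sqrt n$ is nondecreasing and tends to $\infty$, and $x_n/n$ is nonincreasing. Let $W\ge0$ satisfy $\sum_n\PP(W>x_n)<\infty$.
\begin{enumerate}
\item[(a)] If $Z\ge0$ is square integrable and independent of $W$, then $\sum_n\PP((1+W)Z>x_n)<\infty$.
\item[(b)] $n\,\E\min(W^2/x_n^2,W/x_n)\to0$.
\item[(c)] If $\inf_kn_{k+1}/n_k>1$, then $\sum_kn_kx_{n_k}^{-3}\,\E[W^3;W\le x_{n_k}]<\infty$.
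\item[(d)] If $W_t$ is a fixed function of $(\xi_t,\xi_{t-1},\dots)$ with the law of $W$, then a.s.\ $\max_{t\le n}W_t\le x_n$ for large $n$, and $\sum_{t\le n}\E_{t-1}[W_t;W_t>x_n]=o(x_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi(w)=\min\{n\ge1:x_n\ge w\}$. The assumption on $W$ says that $\E\pi(W)<\infty$. Since $x_{jn}\ge\sqrt j\,x_n$, we have $\pi((1+w)z)\le(1+4z^2)\max(\pi(1),\pi(w))$, which gives (a). The monotonicity conditions also give
\[
w^2/x_n^2\le\pi(w)/n\ \text{ if }w\le x_n,\qquad w/x_n\le\pi(w)/n\ \text{ if }w>x_n .
\]
So (b) follows by dominated convergence. For (c), use $\sum_{k:n_k\ge\pi(w)}n_k(\pi(w)/n_k)^{3/2}\le C\pi(w)$. The first claim of (d) follows from the Borel--Cantelli lemma. For $n\ge L$, the sum in (d) divided by $x_n$ is at most $\frac1n\sum_{t\le n}\E_{t-1}[\pi(W_t);\pi(W_t)>L]$. This converges a.s.\ to $\E[\pi(W);\pi(W)>L]$, which tends to $0$ as $L\to\infty$.
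\end{proof}

\begin{lemma}\label{Lblock}
Assume H3, and let $(\kappa_n)$ be admissible and satisfy \eqref{J}. Then $\phi_n\to\infty$. Let $e\in\R^d$, $\gamma=e^\top\Gamma e$, $r>0$, and $n_{k+1}\ge Rn_k$ with $R>1$.
\begin{enumerate}
\item[(a)] If $\sum_k\exp(-r\phi_{n_k})<\infty$, then $\displaystyle\limsup_k\max_{n\le n_k}|e^\top S_n|/x_{n_k}\le\sqrt{2r\gamma}$ a.s.
\item[(b)] If $\sum_k\exp(-r\phi_{n_k})=\infty$, $\gamma>0$ and $R>2$, then
\[
\limsup_k\max_{n_{k-1}<n\le n_k}e^\top S_n/x_{n_k}\ge\sqrt{2r\gamma(1-2/R)}\quad\text{a.s.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{Ltame}(b) with $W=\xi_0^2$ gives $\phi_n\to\infty$. We may assume $|e|=1$. Put $Y_t=e^\top s_t$ and $W_t=(1+\xi_t^2)(1+|a_t|+|b_t|)$. Then $W_t\ge\max(|Y_t|,\xi_t^2)$, and $\sum\PP(W_0>x_n)<\infty$ by Lemma \ref{Ltame}(a). For a given $k$ write $N=n_k$, $x=x_N$, $v=v_N$ and $\phi=\phi_N$, so that $Nv=x^2/\phi$. By Lemma \ref{Ltame}(c), both
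\[
\beta_k=Nx^{-3}\E[W_0^3;W_0\le x]\qquad\text{and}\qquad\beta_k'=Nx^{-3}\E[\xi_0^6;\xi_0^2\le x]
\]
are summable.

\emph{Step 1: conditional variances.} The quantity $\E_{t-1}[Y_t^2;\xi_t^2\le x]$ is a linear combination of $(e^\top a_t)^2$, $(e^\top a_t)(e^\top b_t)$ and $(e^\top b_t)^2$. Its coefficients are the expectations of $4\xi_0^2$, $4\xi_0(\xi_0^2-1)$ and $(\xi_0^2-1)^2$ on $\{\xi_0^2\le x\}$. Divided by $v$, they tend to $(4,4\E\xi_0^3,\mu_4-1)/\mu_4$ if $\mu_4<\infty$. If $\mu_4=\infty$ they tend to $(0,0,1)$, by the Cauchy--Schwarz inequality. Put $\Sigma_{k,n}=\sum_{t\le n}\E_{t-1}[Y_t^2;\xi_t^2\le x]$. The ergodic theorem gives
\begin{equation}\label{var}
\Sigma_{k,N}/(Nv)\to\gamma,\qquad\Sigma_{k,n_{k-1}}/(n_{k-1}v)\to\gamma\qquad\text{a.s.}
\end{equation}
Also $\E\Sigma_{k,N}=O(Nv)$.

\emph{Step 2: truncation.} Fix $\delta\in(0,1)$ and put $y=\delta x/\phi=\delta v\sqrt{N/\kappa_N}$. Then $y\to\infty$, and $y\le x$ for large $k$. Let $Z'$ and $Z''$ be the martingales whose increments are the conditionally centred versions of $Y_t\one\{W_t\le y\}$ and $Y_t\one\{y<W_t\le x\}$. Their brackets at time $n$ are at most $\Sigma_{k,n}$. By Lemma \ref{Ltame}(d), $\max_{n\le N}|e^\top S_n-Z_n'-Z_n''|=o(x)$.

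Stop $Z''$ at the last $n\le N$ with $\Sigma_{k,n}\le(\gamma+1)x^2/\phi$, and call the result $\widetilde Z$. This is a stopping time because $\Sigma_{k,n}$ is predictable. By \eqref{var}, a.s.\ $\widetilde Z=Z''$ on $[0,N]$ for large $k$. We have the two bounds
\[
\langle\widetilde Z\rangle_N\le(\gamma+1)x^2/\phi,\qquad\langle\widetilde Z\rangle_N\le y^{-1}\sum_{t\le N}\E_{t-1}[W_t^3;W_t\le x].
\]
Multiplying them gives $\E\langle\widetilde Z\rangle_N^2\le(\gamma+1)\beta_kx^4/\delta$. The Burkholder--Rosenthal inequality \cite{Bur} then yields
\[
\E\max_{n\le N}\widetilde Z_n^4\le C\Big(\E\langle\widetilde Z\rangle_N^2+\sum_{t\le N}\E(\widetilde Z_t-\widetilde Z_{t-1})^4\Big)\le C\Big(\frac{\gamma+1}\delta+16\Big)\beta_kx^4 .
\]
Since $\sum\beta_k<\infty$, we conclude that
\begin{equation}\label{red}
\max_{n\le N}|e^\top S_n-Z_n'|=o(x)\quad\text{a.s.}
\end{equation}

\emph{Step 3: proof of (a).} Let $u>\sqrt{2r\gamma}$. The increments of $Z'$ are bounded by $2y$. By Lemma \ref{Lmart}(a),
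\[
\PP\Big(\max_{n\le N}|Z_n'|\ge ux,\ \Sigma_{k,N}\le(\gamma+\delta)Nv\Big)\le2\exp\Big(-\frac{u^2\phi}{2(\gamma+\delta+2u\delta/3)}\Big).
\]
For small $\delta$ the right side is at most $2\exp(-r\phi)$. Now (a) follows from the Borel--Cantelli lemma, \eqref{var} and \eqref{red}.

\emph{Step 4: proof of (b).} Call $k$ good if $\beta_k'\le\phi^{-3}$. For the other $k$ we have $\exp(-r\phi)\le C\phi^{-3}\le C\beta_k'$, so the series still diverges over the good $k$.

Fix $B\ge1$ and put $x'=y/(2B)$, which tends to $\infty$. For good $k$,
\[
v-\E[\xi_0^4;\xi_0^2\le x']\le\frac{\beta_k'x^3}{Nx'}=\frac{2B}{\delta}\beta_k'\phi^2v=o(v).
\]
So the normalized coefficients of Step 1 keep their limits when the truncation level is $x'$. Suppose $1+|a_t|+|b_t|\le B$ and $x'\ge1$. Then $\xi_t^2\le x'$ implies $W_t\le y$, and
\[
|\E_{t-1}[Y_t;W_t\le y]|=|\E_{t-1}[Y_t;W_t>y]|\le B\,\E[1+\xi_0^2;\xi_0^2>x']=o(1).
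\]
For such $t$, the increment of $\langle Z'\rangle$ is thus at least $\E_{t-1}[Y_t^2;\xi_t^2\le x']-o(1)$, uniformly in $t$. Apply the ergodic theorem and let $B\to\infty$. We get $\langle Z'\rangle_N\ge(\gamma-o(1))Nv$ along the good $k$. Together with \eqref{var}, this shows that a.s., for all large good $k$,
\begin{equation}\label{low}
\langle Z'\rangle_N-\langle Z'\rangle_{n_{k-1}}>V_k:=\gamma(1-2/R)x^2/\phi .
\end{equation}

Let $0<u<\sqrt{2r\gamma(1-2/R)}$. For good $k$, let $A_k$ be the event that \eqref{low} fails or that $\max_{n_{k-1}<n\le N}(Z_n'-Z'_{n_{k-1}})\ge ux$. The ratio $ux\cdot2y/V_k$ is a fixed multiple of $\delta$, and $(ux)^2/V_k\to\infty$. So, if $\delta$ is small, Lemma \ref{Lmart}(b) applies conditionally on $\cF_{n_{k-1}}$ and gives $\PP(A_k|\cF_{n_{k-1}})\ge\exp(-r\phi)$ for large good $k$.

Let $B_k=\{|Z'_{n_{k-1}}|\le x\phi^{-1/4}\}$. Since $\E(Z'_{n_{k-1}})^2=O(x^2/\phi)$, we have $\PP(B_k)\to1$. By Lemma \ref{Lmart}(c), $A_k\cap B_k$ occurs for infinitely many good $k$. Since \eqref{low} eventually holds, \eqref{red} shows that the upper limit in (b) is at least $u$.
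\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{And} D.~W.~K. Andrews. Estimation when a parameter is on a boundary. \emph{Econometrica} 67 (1999), 1341--1383.
\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27 (1956), 1115--1122.
\bibitem{BKK} J.-M. Bardet, K. Kamila and W. Kengne. Consistent model selection criteria and goodness-of-fit test for common time series models. \emph{Electron. J. Stat.} 14 (2020), 2009--2052.
\bibitem{BW} J.-M. Bardet and O. Wintenberger. Asymptotic normality of the quasi-maximum likelihood estimator for multidimensional causal processes. \emph{Ann. Statist.} 37 (2009), 2730--2759.
\bibitem{BHK} I. Berkes, L. Horv\'ath and P. Kokoszka. GARCH processes: structure and estimation. \emph{Bernoulli} 9 (2003), 201--227.
\bibitem{Bur} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1 (1973), 19--42.
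\bibitem{DP} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22 (1994), 106--117.
\bibitem{DK} M.~L. Diop and W. Kengne. Inference and model selection in general causal time series with exogenous covariates. arXiv:2102.02870, 2021.
\bibitem{EL} U. Einmahl and D. Li. Some results on two-sided LIL behavior. \emph{Ann. Probab.} 33 (2005), 1601--1624.
\bibitem{FZ} C. Francq and J.-M. Zako\"{\i}an. Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \emph{Stochastic Process. Appl.} 117 (2007), 1265--1284.
\bibitem{Fre} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.
\bibitem{GK} P.~S. Griffin and J.~D. Kuelbs. Self-normalized laws of the iterated logarithm. \emph{Ann. Probab.} 17 (1989), 1571--1601.
\bibitem{HY} P. Hall and Q. Yao. Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica} 71 (2003), 285--317.
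\bibitem{Han} E.~J. Hannan. The estimation of the order of an ARMA process. \emph{Ann. Statist.} 8 (1980), 1071--1081.
\bibitem{HQ} E.~J. Hannan and B.~G. Quinn. The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B} 41 (1979), 190--195.
\bibitem{Kam} K. Kamila. General Hannan and Quinn criterion for common time series. arXiv:2101.04210, 2021.
\bibitem{Ken1} W. Kengne. Strong consistent model selection for general causal time series. arXiv:2008.08778, 2020.
\bibitem{Ken2} W. Kengne. Some asymptotic results for time series model selection. arXiv:2201.13273, 2022.
\bibitem{Kla} M.~J. Klass. Toward a universal law of the iterated logarithm, Part I. \emph{Z. Wahrsch. Verw. Gebiete} 36 (1976), 165--178.
\bibitem{MS} T. Mikosch and D. Straumann. Stable limits of martingale transforms with application to the estimation of GARCH parameters. \emph{Ann. Statist.} 34 (2006), 493--522.
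\bibitem{Mon} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109 (1990), 517--522.
\bibitem{Sto} W.~F. Stout. The Hartman--Wintner law of the iterated logarithm for martingales. \emph{Ann. Math. Statist.} 41 (1970), 2158--2160.
\end{thebibliography}}
\end{document}
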